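\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

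\begin{document}
\title{Asymptotic Extremality of the Curie--Weiss Model for Poincar\'e and
Log-Sobolev Constants under a Spectral Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider Gibbs measures of $n$ unit spins in $\R^N$, $N\geq1$, with
arbitrary external fields and an arbitrary quadratic interaction of spectral width
at most $\beta$. For all $n$ and $\beta$, we bound their Poincar\'e constants,
Log-Sobolev constants and Glauber relaxation times in terms of the Poincar\'e
constant of one explicit measure on the line. For fixed $N$ and $n\to\infty$, we
determine the largest possible value of each of the three up to a factor $1+o(1)$,
at every fixed $\beta$ and in the critical window around $\beta=N$. It is
asymptotically attained by the Curie--Weiss model, which for $N\geq2$ couples a
single component of the spins. As an application, we find the optimal constant in
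the Bauerschmidt--Bodineau inequality for the $O(N)$ model with $\beta<N$.
\end{abstract}

\section{Introduction and Main Results}

Poincar\'e and Log-Sobolev inequalities measure how fast a spin system approaches
equilibrium. Bauerschmidt and Bodineau \cite{BB} discovered that the spectrum of
the interaction alone can guarantee them: the $O(N)$ model satisfies both,
uniformly in the volume, if the eigenvalues of its coupling matrix lie in an
interval of length $\beta<N$. Their bound contains an unspecified single-spin
constant. For $N=2$, Sieber \cite{Sieber} used a one-dimensional monotonicity
theorem to obtain the explicit Poincar\'e constant $4(1+\frac{4\beta}{2-\beta})$,
and left the Log-Sobolev analogue open. Behind this lies an extremal problem:
how slow can a system of spectral width $\beta$ be, and which system is the
slowest? We solve this problem in the large-volume limit, on both sides of the
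threshold and at the threshold itself.

Fix $N\geq 1$ and let $\sigma$ be the uniform probability measure on the unit
sphere $S\subset\R^N$. For a symmetric $Nn\times Nn$ matrix $M$ and $h\in\R^{Nn}$
we set
\begin{equation*}
 \nu_{M,h}(d\xi)\propto e^{\frac12\langle\xi,M\xi\rangle+\langle h,\xi\rangle}\,
 \sigma^{\otimes n}(d\xi),\qquad
 \G_{n,\beta}=\{\nu_{M,h}:\,0\leq M\leq\beta\id,\ h\in\R^{Nn}\}.
\end{equation*}
Adding a multiple of the identity to $M$ does not change the measure, so only the
width of the spectrum is constrained. The couplings may have either sign and, for
$N\geq2$, may be anisotropic. The case $N=1$ is the Ising model. The
\emph{Curie--Weiss model} $\nu^*\in\G_{n,\beta}$ is
\begin{equation*}
 \nu^*(d\xi)\propto\exp\Big(\frac{\beta}{2n}\Big(\sum_{i=1}^n e_1\cdot\xi_i\Big)^2\Big)
 \,\sigma^{\otimes n}(d\xi).
\end{equation*}

Let $\nabla_i$ be the spherical gradient in $\xi_i$; for $N=1$ we put
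$\nabla_if=\frac12(f|_{\xi_i=1}-f|_{\xi_i=-1})$. Write $\xi_{-i}=(\xi_j)_{j\neq i}$,
$\ent_\nu(F)=\nu(F\log F)-\nu(F)\log\nu(F)$, and
\begin{equation*}
 \E(f)=\sum_{i=1}^n\nu\big(|\nabla_if|^2\big),\qquad
 \D(f)=\sum_{i=1}^n\nu\big(\var_\nu(f\,|\,\xi_{-i})\big).
\end{equation*}
The \emph{Poincar\'e constant} $\alpha(\nu)$, the \emph{Log-Sobolev constant}
$\varpi(\nu)$ and the \emph{relaxation time} $\tau(\nu)$ of the continuous-time
heat-bath Glauber dynamics are the smallest numbers such that, for all $f$,
\begin{equation*}
 \var_\nu(f)\leq\alpha(\nu)\E(f),\qquad \ent_\nu(f^2)\leq\varpi(\nu)\E(f),\qquad
 \var_\nu(f)\leq\tau(\nu)\D(f).
\end{equation*}
One always has $2\alpha\leq\varpi$. For this fact, tensorization, and the
Bakry--\'Emery and Holley--Stroock criteria we refer to \cite{BGL}. Throughout,
\begin{equation*}
 \theta=\frac\beta N,\qquad \gamma=\max(N-1,1),\qquad Z(r)=\int_Se^{rx_1}\,\sigma(dx).
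\end{equation*}

\begin{theorem}[Finite volume]\label{thm:finite}
Let $n\geq1$ and $\beta>0$, and let $A_{n,\beta}$ be the Poincar\'e constant of the
probability measure on $\R$ with density proportional to $e^{-v}$, where
\begin{equation}\label{eq:v}
 v(t)=\frac{t^2}{2}-n\log Z\big(t\sqrt{\beta/n}\big).
\end{equation}
Then every $\nu\in\G_{n,\beta}$ satisfies
$\max\big\{\tau(\nu),\,\gamma\alpha(\nu),\,\tfrac\gamma2\varpi(\nu)\big\}
\leq1+\theta A_{n,\beta}$.
\end{theorem}

Our main result identifies the worst case. We write $a_n\sim b_n$ if
$a_n/b_n\to1$.

\begin{theorem}[Extremality of the Curie--Weiss model]\label{thm:main}
Fix $N\geq1$ and let $c$ be any of the quantities $\tau$, $\gamma\alpha$,
$\frac\gamma2\varpi$. As $n\to\infty$,
\begin{equation*}
 \sup_{\nu\in\G_{n,\beta}}c(\nu)\ \sim\ c(\nu^*)\ \sim\ T_n
\end{equation*}
in each of the following regimes.
\begin{enumerate}
\item $0<\beta<N$ is fixed, and $T_n=(1-\theta)^{-1}$.
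\item $\beta=N(1+a/\sqrt n)$ with $a\in\R$ fixed, and $T_n=P_a\sqrt n$. Here $P_a$
is the Poincar\'e constant of the probability density on $\R$ proportional to
$e^{-w}$, $w(y)=\frac{y^4}{4(N+2)}-\frac a2y^2$.
\item $\beta>N$ is fixed, and
\begin{equation*}
 T_n=\frac{\pi\,e^{n\Gamma_\beta}}{\sqrt{(\theta-1)U''(y_*)}}.
\end{equation*}
Here $U(y)=\frac{y^2}2-\log Z(\sqrt\beta y)$, $y_*$ is its positive minimizer, and
$\Gamma_\beta=-U(y_*)>0$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $N=1$, so that $Z=\cosh$. Fix $\beta>1$ and let $m_*=\tanh(\beta m_*)>0$. For
every Ising model on $n$ sites of spectral width at most $\beta$, whatever its
graph, signs and fields,
\begin{equation*}
 \tau\leq\frac{\pi+o(1)}{\sqrt{(\beta-1)(1-\beta+\beta m_*^2)}}\,
 \Big(e^{-\beta m_*^2/2}\cosh(\beta m_*)\Big)^n,
\end{equation*}
and the zero-field ferromagnet on the complete graph gives asymptotic equality.
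\end{example}

For Ising spins with $\beta<1$, the bound $(1-\beta)^{-1}$ is due to Eldan, Koehler
and Zeitouni \cite{EKZ}, with entropy versions in \cite{AJKPV,CE}. Chen, Chen, Yin
and Zhang \cite{CCYZ} obtained the order $\sqrt n$ for Ising spins in the critical
window. The Curie--Weiss and mean-field $O(N)$ models themselves were analyzed in
\cite{DLP,BM}, and \cite{DGR} characterizes the limiting Log-Sobolev constant of
mean-field systems on the torus. The criteria of \cite{AKV,LL} reach some $O(N)$
models with $\beta\geq N$ by using further information on the couplings. To our
knowledge, Theorem~\ref{thm:main} is new in regimes (ii) and (iii) for every $N$,
including the Ising case, and in regime (i) for $N\geq2$. We do not claim that
$\nu^*$ is an exact maximizer at finite $n$.

Our starting point is the Gaussian decomposition used in \cite{BB}. The potential
it produces need not be convex once $\beta>N$. The main observation is that, for
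all couplings, fields and temperatures, it has the Curie--Weiss potential
\eqref{eq:v} as a \emph{modulus of convexity}. A two-point maximum principle turns
this into a Log-Sobolev inequality without any loss. Returning to the spins costs
the factor $\theta$ in Theorem~\ref{thm:finite}, and a separate argument removes
this factor at low temperature.

Section~\ref{sec:comparison} develops the comparison with one dimension, and
Section~\ref{sec:proofs} proves the two theorems. Section~\ref{sec:on} treats the
isotropic $O(N)$ model. A single-spin inequality needed for $N\geq2$ is proved in
Section~\ref{sec:single}.

\section{Comparison with a One-Dimensional Poincar\'e Constant}\label{sec:comparison}

\subsection{The Log-Sobolev Inequality as a Variational Problem}

The following lemma is essentially due to Rothaus \cite{Rothaus}.

\begin{lemma}\label{lem:minimizer}
Let $\Omega$ be a closed Euclidean ball or a sphere of positive dimension. Let
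$V,Q$ be smooth on $\Omega$, let $\rho\propto e^{-V}$ be a probability measure,
$L=\triangle-\nabla V\cdot\nabla$, and $\lambda>0$. Then
\begin{equation*}
 \F(g)=\int\Big(\frac2\lambda|\nabla g|^2+Qg^2-g^2\log g^2\Big)d\rho
\end{equation*}
attains its minimum $\F_*$ over $\{g\in H^1:\rho(g^2)=1\}$ at a non-negative
function. Every non-negative minimizer is smooth and positive, and
$u=\log g^2+\F_*$ solves
\begin{equation}\label{eq:EL}
 Lu+\tfrac12|\nabla u|^2+\lambda u=\lambda Q,
\end{equation}
with Neumann boundary conditions in the case of the ball.
\end{lemma}

\begin{proof}
The Jensen and Sobolev inequalities give
$\rho(g^2\log g^2)\leq C\log(C+C\|\nabla g\|_2^2)$. Minimizing sequences are thus
bounded in $H^1$, and Rellich's theorem yields a minimizer, which we may replace by
its modulus. A minimizer $g\geq0$ solves
$Lg=\frac\lambda2(Q-\F_*)g-\lambda g\log g$ with Neumann conditions. The
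nonlinearity is subcritical and locally H\"older, so $g\in C^2(\Omega)$.

For $0<\eps<1$, the function $p=-\log(g+\eps)$ satisfies
\begin{equation*}
 -Lp+|\nabla p|^2=\frac{Lg}{g+\eps}\leq C(1+p_+),
\end{equation*}
with $C$ independent of $\eps$. Integration gives
$\|\nabla p\|_2^2\leq C(1+\|p\|_2)$. Since $p$ is uniformly bounded on some open
set, it is uniformly bounded in $H^1$. Moser's estimate for subsolutions now bounds
$\sup p$ uniformly in $\eps$. Hence $g>0$, and smoothness and \eqref{eq:EL} follow.
\end{proof}

The Poincar\'e part of the next proposition is known from reflection coupling
\cite{CW} and from the two-point method of Andrews and Clutterbuck \cite{AC,AN}. We
apply that method to \eqref{eq:EL}, where the quadratic gradient term cancels. A
similar cancellation is used for Hamilton--Jacobi equations in \cite{Conforti}, and
Lipschitz estimates for entropy optimizers are used for Markov chains in
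\cite{CMS}.

\begin{proposition}\label{prop:modulus}
Let $v:\R\to\R$ be smooth and even, with $v''$ bounded and $v'(t)\to\infty$ as
$t\to\infty$. Let $A$ be the Poincar\'e constant of the normalization of $e^{-v}$.
Let $\rho\propto e^{-V}$ be a probability measure on $\R^q$, where $V$ is smooth and
\begin{equation}\label{eq:modulus}
 \langle\nabla V(z+a)-\nabla V(z-a),a\rangle\geq2|a|\,v'(|a|)\qquad(z,a\in\R^q).
\end{equation}
Then $\ent_\rho(f^2)\leq2A\rho(|\nabla f|^2)$ and
$\var_\rho(f)\leq A\rho(|\nabla f|^2)$ for all $f\in H^1(\rho)$.
\end{proposition}

\begin{proof}
Since $\frac14v'^2-\frac12v''\to\infty$, the one-dimensional generator has discrete
spectrum. Its first non-constant eigenfunction $\psi$ has exactly one zero, so it
is odd, and we take it positive on $(0,\infty)$. Thus
\begin{equation*}
 \psi''-v'\psi'=-\psi/A,\qquad
 \psi'(t)=A^{-1}e^{v(t)}\int_t^\infty\psi e^{-v}>0\quad(t\geq0).
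\end{equation*}
Fix $0<\lambda<1/A$ and a closed ball $\Omega$. Apply Lemma~\ref{lem:minimizer}
with $Q=0$ to $\rho$ conditioned on $\Omega$, and suppose that $u$ is not constant.
Then
\begin{equation*}
 c_*=\sup_{x\neq y}\frac{u(y)-u(x)}{2\psi(|y-x|/2)}\in(0,\infty).
\end{equation*}
Choose $c\in(\lambda Ac_*,c_*)$ and let $(x,y)$ maximize
$u(y)-u(x)-2c\psi(|y-x|/2)$ over $\Omega^2$. The maximum is positive, so $x\neq y$.
Put $t=|y-x|/2$ and $e=(y-x)/(2t)$. Both points are interior: at a boundary point,
the Neumann condition, $\psi'>0$ and the strict convexity of $\Omega$ would make the
outward derivative of the maximized function negative.

The first-order conditions read $\nabla u(x)=\nabla u(y)=c\psi'(t)e$. Moving both
points together in directions orthogonal to $e$, and moving them apart along $e$,
the second-order conditions give
$\triangle u(y)-\triangle u(x)\leq2c\psi''(t)$. We subtract \eqref{eq:EL} at $x$
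from \eqref{eq:EL} at $y$. The terms $|\nabla u|^2$ cancel, and \eqref{eq:modulus}
yields
\begin{equation*}
 0\leq2c\big(\psi''(t)-v'(t)\psi'(t)\big)+\lambda\big(u(y)-u(x)\big)
 \leq2\psi(t)\big(\lambda c_*-c/A\big)<0.
\end{equation*}
Therefore $u$ is constant and $\F_*=0$. This is the Log-Sobolev inequality on
$\Omega$ with constant $2/\lambda$. Let $\Omega\uparrow\R^q$ and
$\lambda\uparrow1/A$. The Poincar\'e inequality follows by linearization.
\end{proof}

\subsection{The Renormalized Potential}\label{sec:renormalized}

For $k\in\R^N$ let $\mu_k(dx)=Z(|k|)^{-1}e^{k\cdot x}\sigma(dx)$ and
$\Lambda(k)=\log Z(|k|)$. We also set $m=Z'/Z$.

\begin{lemma}\label{lem:m}
On $(0,\infty)$ we have $m'>0$ and $m''<0$, and $\chi(s)=\sqrt s\,m(\sqrt s)$ is
increasing and concave. Moreover, $\nabla^2\Lambda\leq\frac1N\id$ and
\begin{equation}\label{eq:secant}
 \big(\nabla\Lambda(k+b)-\nabla\Lambda(k-b)\big)\cdot b\leq2\chi(|b|^2)
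 \qquad(k,b\in\R^N).
\end{equation}
\end{lemma}

\begin{proof}
The function $m$ is odd, $m'>0$ because it is a variance, and $m'(0)=1/N$. From
$Z''+\frac{N-1}rZ'=Z$ we get $rm'+(N-1)m+rm^2=r$. Differentiating twice,
\begin{equation*}
 \big(r^{N+1}Z^2m''\big)'=-r^NZ^2\big(4mm'+2rm'^2\big)<0\qquad(r>0).
\end{equation*}
Hence $m''<0$, so $m'(r)$ and $m(r)/r$ both decrease from $1/N$. Their average is
$\chi'(r^2)$, which gives the claim on $\chi$. Every eigenvalue of
$\nabla^2\Lambda$ is one of these two numbers, which gives the Hessian bound (known
from \cite[Theorem D.2]{DLS}).

For \eqref{eq:secant}, write $b=re$ and $k=te+k^\perp$, with $|e|=1$, $r>0$ and
$k^\perp\perp e$. Let $F(s)=e\cdot\nabla\Lambda(se+k^\perp)=s\,m(R)/R$, where
$R=(s^2+|k^\perp|^2)^{1/2}$. The function $F$ is odd. On $(0,\infty)$ we have
$F\leq m$, and $F$ is subadditive since $F(s)/s$ decreases. We must show that
$F(t+r)-F(t-r)\leq2m(r)$, and may assume $t\geq0$. If $t\leq r$, the left-hand side
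is at most $m(r+t)+m(r-t)\leq2m(r)$. If $t>r$, it is at most
$F(2r)\leq m(2r)\leq2m(r)$.
\end{proof}

Let $\nu=\nu_{M,h}$ with $0\leq M\leq\beta\id$, and factorize $M=BB^{\mathsf T}$
with $B:\R^q\to\R^{Nn}$. Take $\xi$ with law $\nu$ and an independent standard
Gaussian $\zeta\in\R^q$, and put $z=B^{\mathsf T}\xi+\zeta$. We write $\EE$ for the
joint expectation. The joint density is proportional to
$e^{-|z|^2/2+\langle h+Bz,\xi\rangle}$. Hence the conditional law $\pi_z$ of $\xi$
and the law $\rho\propto e^{-V}$ of $z$ are given by
\begin{equation*}
 \pi_z=\bigotimes_{i=1}^n\mu_{h_i+(Bz)_i},\qquad
 V(z)=\frac{|z|^2}2-\sum_{i=1}^n\Lambda\big(h_i+(Bz)_i\big).
\end{equation*}

\begin{proposition}\label{prop:rho}
The measure $\rho$ has Poincar\'e constant at most $A_{n,\beta}$ and Log-Sobolev
constant at most $2A_{n,\beta}$.
\end{proposition}

\begin{proof}
By \eqref{eq:secant}, Jensen's inequality and $|Ba|^2\leq\beta|a|^2$,
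\begin{equation*}
 \tfrac12\langle\nabla V(z+a)-\nabla V(z-a),a\rangle
 \geq|a|^2-\sum_i\chi\big(|(Ba)_i|^2\big)
 \geq|a|^2-n\chi\big(\beta|a|^2/n\big).
\end{equation*}
The right-hand side is $|a|v'(|a|)$ with $v$ from \eqref{eq:v}. Since
$1-\theta\leq v''\leq1$ and $v'(t)\geq t-\sqrt{\beta n}$,
Proposition~\ref{prop:modulus} applies.
\end{proof}

\subsection{Asymptotics in One Dimension}

\begin{lemma}\label{lem:A}
If $\beta<N$, then $A_{n,\beta}\leq(1-\theta)^{-1}$ for all $n$. In regimes
\textup{(ii)} and \textup{(iii)}, $A_{n,\beta}\leq(1+o(1))T_n$.
\end{lemma}

\begin{proof}
The first claim follows from $v''\geq1-\theta$ and the Bakry--\'Emery criterion.

In regime (ii), put $w_n(y)=v(n^{1/4}y)$. Since
$\log Z(r)=\frac{r^2}{2N}-\frac{r^4}{4N^2(N+2)}+O(r^6)$, we have $w_n\to w$ in
$C^2_{\mathrm{loc}}$. By Lemma~\ref{lem:m}, $w_n'(y)/y$ increases on $(0,\infty)$,
so $yw_n'(y)\geq y^2-C$ for all $y$ and all large $n$. In particular, the
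probability densities $\rho_n\propto e^{-w_n}$ converge to
$\rho_\infty\propto e^{-w}$, locally uniformly and in $L^1$. The identity
$\rho_n(yw_n'f^2)=\rho_n(f^2+2yff')$ for $f\in C_c^\infty$ also gives
\begin{equation}\label{eq:tight}
 \rho_n(y^2f^2)\leq C\rho_n(f^2+f'^2)\qquad(f\in H^1(\rho_n)).
\end{equation}
Let $\psi_n$ be the odd first eigenfunction for $\rho_n$, so that
$\rho_n(\psi_n^2)=1$ and $\rho_n(\psi_n'^2)=\sqrt n/A_{n,\beta}$. Along any
subsequence on which these energies have a finite limit, a further subsequence
converges locally uniformly and weakly in $H^1_{\mathrm{loc}}$ to an odd function
$\psi$. By \eqref{eq:tight}, $\rho_\infty(\psi^2)=1$. Lower semicontinuity gives
$\liminf\sqrt n/A_{n,\beta}\geq1/P_a$.

In regime (iii), $v(t)=nU(t/\sqrt n)$. By Lemma~\ref{lem:m}, $U'$ is strictly convex
on $[0,\infty)$, with $U'(0)=0$, $U''(0)=1-\theta<0$ and $U'(y)\to\infty$. It
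therefore has a unique positive zero $y_*$, and $U''\geq U''(y_*)>0$ on
$[y_*,\infty)$. Let $t_*=\sqrt n\,y_*$. On $[0,\infty)$, split the odd first
eigenfunction as $\psi(t\wedge t_*)+(\psi(t)-\psi(t\wedge t_*))$. Bound the first
term by Cauchy--Schwarz. To the second, apply the Bakry--\'Emery criterion after
odd reflection about $t_*$. This gives
\begin{equation*}
 A_{n,\beta}^{1/2}\leq\Big(\int_0^{t_*}e^v\int_0^\infty e^{-v}\Big)^{1/2}
 +U''(y_*)^{-1/2}.
\end{equation*}
The claim follows, since by Laplace's method
\begin{equation}\label{eq:laplace}
 \int_0^{t_*}e^v\to\frac12\sqrt{\frac{2\pi}{\theta-1}},\qquad
 \int_0^\infty e^{-v}\sim\sqrt{\frac{2\pi}{U''(y_*)}}\,e^{n\Gamma_\beta}.
\end{equation}
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

We need the following single-spin input.

\begin{proposition}\label{prop:single}
For all $N\geq1$ and $k\in\R^N$, we have
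$\ent_{\mu_k}(f^2)\leq\frac2\gamma\mu_k(|\nabla f|^2)$.
\end{proposition}

For $N=1$ this is the classical two-point inequality, see \cite{BB}. A non-sharp
uniform constant on spheres was found in \cite{ZQM}. Demin \cite{Demin} gave a
computer-assisted proof for $N=2$, and reports the result in higher dimensions for
sufficiently small or large $|k|$. As we need all $N$ and $k$, we give a proof in
Section~\ref{sec:single}.

We keep the notation of Section~\ref{sec:renormalized}, abbreviate
$A=A_{n,\beta}$, and put $Kf(z)=\pi_z(f)$. It suffices to test the Log-Sobolev
inequality on smooth positive functions.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $\nabla Kf=B^{\mathsf T}\cov_{\pi_z}(f,\xi)$. By Lemma~\ref{lem:m}, the
covariance matrix of $\pi_z$ is at most $\frac1N\id$, and
$\log\pi_z(e^{\langle a,\xi-\pi_z(\xi)\rangle})\leq|a|^2/(2N)$. For $F>0$, the
variational formula for the entropy thus gives
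$\langle a,\cov_{\pi_z}(F,\xi)\rangle\leq\ent_{\pi_z}(F)+\frac{|a|^2}{2N}KF$. Using
Cauchy--Schwarz for $f$, and optimizing over $a$ for $F$, we obtain
\begin{equation}\label{eq:gradK}
 |\nabla Kf|^2\leq\theta\var_{\pi_z}(f),\qquad
 |\nabla\sqrt{KF}|^2\leq\tfrac\theta2\ent_{\pi_z}(F).
\end{equation}
Proposition~\ref{prop:rho} now yields
\begin{align}
 \var_\nu(f)&=\EE\var_{\pi_z}(f)+\var_\rho(Kf)
   \leq(1+\theta A)\,\EE\var_{\pi_z}(f),\label{eq:vardec}\\
 \ent_\nu(f^2)&=\EE\ent_{\pi_z}(f^2)+\ent_\rho\big(K(f^2)\big)
   \leq(1+\theta A)\,\EE\ent_{\pi_z}(f^2).\label{eq:entdec}
\end{align}
As $\pi_z$ is a product, tensorization and Proposition~\ref{prop:single} give
\begin{equation}\label{eq:tensor}
 \EE\var_{\pi_z}(f)\leq\sum_i\EE\var(f\,|\,z,\xi_{-i})\leq\D(f),\qquad
 \EE\ent_{\pi_z}(f^2)\leq\frac2\gamma\E(f).
\end{equation}
This proves the bounds on $\tau$ and $\varpi$, and hence the one on $\alpha$.
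\end{proof}

Together with Lemma~\ref{lem:A}, this gives the upper bound of
Theorem~\ref{thm:main} in regimes (i) and (ii). In regime (iii) it is too large by
the factor $\theta$, and we need two more lemmas. The first is the rank-one
reduction of \cite{EKZ,AJKPV}. We prove it for vector spins, replacing stochastic
localization by a maximum principle.

\begin{lemma}\label{lem:rank}
The suprema of $\tau$ and $\varpi$ over $\G_{n,\beta}$ are unchanged if $M$ is
restricted to have rank at most one.
\end{lemma}

\begin{proof}
Let $C$ be the restricted supremum and fix a smooth $f>0$. With $\nu=\nu_{M,h}$,
let $Q(M,h)$ be $\ent_\nu(f^2)-C\E(f)$ in the case of $\varpi$, and
$\var_\nu(f)-C\D(f)$ in the case of $\tau$. Since $Q$ is smooth and bounded,
\begin{equation*}
 Q(M,h)-\eps\tr M-\eps^2\sqrt{1+|h|^2}
\end{equation*}
attains a maximum on $\{0\leq M\leq\beta\id\}\times\R^{Nn}$. We claim that for
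small $\eps>0$ the maximizing $M$ has rank at most one. The maximum is then
non-positive, and letting $\eps\to0$ gives $Q\leq0$ everywhere, as required.

If the rank is at least two, the range of $M$ contains a unit vector $e$ with
$\partial_e\nu(f^2)=0$ (respectively $\partial_e\nu(f)=0$), where $\partial_e$ acts
on $h$. Let $\partial_{e\otimes e}$ act on $M$. The operator
$\mathcal L=\partial_e^2-2\partial_{e\otimes e}$ annihilates the unnormalized Gibbs
weight, and hence the partition function $\Z$. If $\mathcal Lp=\mathcal Lq=0$ and
$q>0$, then
\begin{equation*}
 \mathcal L\big(q\,\Theta(p/q)\big)=q\,\Theta''(p/q)\,\big(\partial_e(p/q)\big)^2.
\end{equation*}
Apply this with $\Theta(x)=x\log x$ or $\Theta(x)=x^2$. At the maximum point, our
choice of $e$ makes $\mathcal L(\Z\ent_\nu(f^2))$, respectively
$\mathcal L(\Z\var_\nu(f))$, vanish. Moreover, $\mathcal L(\Z\E(f))=0$, and the same
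formula for each fixed $\xi_{-i}$ gives $\mathcal L(\Z\D(f))\leq0$. So
$\mathcal L(\Z Q)\geq0$, that is,
\begin{equation*}
 2\partial_{e\otimes e}Q\leq\partial_e^2Q+2\nu(\langle e,\xi\rangle)\,\partial_eQ.
\end{equation*}
Maximality in $h$ bounds the right-hand side by $\eps^2(1+2\sqrt n)$. Since
$M-t\,e\otimes e$ is admissible for small $t>0$, the left-hand side is at least
$2\eps$. This is impossible for small $\eps$.
\end{proof}

From now on $M=b\otimes b$ with $|b|^2\leq\beta$, so that
$z=\langle b,\xi\rangle+\zeta$ is real. The pointwise bound \eqref{eq:gradK} cannot
be improved in general, but its integrated form can.

\begin{lemma}\label{lem:contraction}
For every $\eps>0$ there is $\delta=\delta(\eps,\beta,N)>0$ such that, if
$\max_i|b_i|\leq\delta$, then $\rho\big((Kf)'^2\big)\leq(1+\eps)\D(f)$ for all $n$,
$h$ and $f\in L^2(\nu)$.
\end{lemma}

\begin{proof}
Equip $\mathcal H_1=L^2(\nu)/\R$ with the norm $\D(f)^{1/2}$, and
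$\mathcal H_2=H^1(\rho)/\R$ with the norm $\rho(\psi'^2)^{1/2}$. These are Hilbert
spaces by Theorem~\ref{thm:finite} and Proposition~\ref{prop:rho}. Operator norms
below refer to them. By \eqref{eq:gradK} and \eqref{eq:tensor},
$K:\mathcal H_1\to\mathcal H_2$ has norm at most $\sqrt\theta$. Let $K^\dagger$ be
its adjoint. Let $J\psi=\EE[\psi(z)\,|\,\xi]$, which is the adjoint of $K$ in the
$L^2$ sense.

\emph{Step 1: $\|J-K^\dagger\|\leq C\delta\sqrt\beta$ for $\delta\leq1$, with $C$
universal.} Let $f$ be bounded and $\psi\in C_c^\infty$, and put
$X_i=b_i\cdot\xi_i$. Since $\pi_z$ is a product,
\begin{equation*}
 \langle Kf,\psi\rangle_{\mathcal H_2}
 =\sum_i\EE\big[\psi'(z)\cov(f,X_i\,|\,z,\xi_{-i})\big],\qquad
 \langle f,J\psi\rangle_{\mathcal H_1}=\sum_i\EE\cov(f,J\psi\,|\,\xi_{-i}).
\end{equation*}
Fix $i$, condition on $\xi_{-i}$, and write $X=X_i$ and $s=\sum_{j\neq i}X_j$. Let
$\eta$ be the conditional law of $\xi_i$ and $\varphi$ the standard normal density.
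Given also $\xi_i$, the variable $y=z-s$ has density $\varphi(y)\ell(y,X)$, where
$\ell(y,x)=e^{yx-x^2/2}$. Put $\bar\ell(y)=\eta(\ell(y,X))$. If a tilde marks an
independent copy of $\xi_i$, the two conditioned $i$-th summands both have the form
\begin{equation*}
 \frac12\iint(f-\tilde f)(X-\tilde X)\int\psi'(s+y)\varphi(y)R(y,X,\tilde X)\,dy\,
 d\eta\,d\tilde\eta,
\end{equation*}
with
\begin{equation*}
 R=\frac{\ell(y,X)\ell(y,\tilde X)}{\bar\ell(y)}\qquad\text{and}\qquad
 R=\int_0^1\ell\big(y,\tilde X+t(X-\tilde X)\big)\,dt,
\end{equation*}
respectively. For $|x|\leq\delta$ we have $|\log\ell(y,x)|\leq\delta(|y|+1)$, so the
two kernels differ by at most $6\delta(|y|+1)e^{3(|y|+1)}$. Apply Cauchy--Schwarz
with respect to $\varphi\bar\ell\,dy$ and then $\eta\otimes\tilde\eta$. The two
summands differ by at most
\begin{equation*}
 C\delta\,|b_i|\,\var_\eta(f)^{1/2}\,\EE[\psi'(z)^2\,|\,\xi_{-i}]^{1/2}.
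\end{equation*}
Taking expectations, summing over $i$ and using Cauchy--Schwarz again proves Step 1.

\emph{Step 2: $\|(KJ)^j\|\leq\sqrt\theta$ for all $j\geq1$.} On $L^2(\rho)$, the
operator $P=KJ$ is self-adjoint with $0\leq P\leq1$. Apply \eqref{eq:gradK} to
$f=JP^{j-1}\psi$. Then
\begin{align*}
 \|P^j\psi\|_{\mathcal H_2}^2
 &\leq\theta\big(\nu(f^2)-\rho((Kf)^2)\big)
  =\theta\langle\psi,P^{2j-1}(1-P)\psi\rangle_{L^2(\rho)}\\
 &\leq\theta\langle\psi,(1-P)\psi\rangle_{L^2(\rho)}
  =\theta\,\EE\var(\psi(z)\,|\,\xi)\leq\theta\|\psi\|_{\mathcal H_2}^2.
\end{align*}
The last step is the Gaussian Poincar\'e inequality.

Finally, $KK^\dagger$ is self-adjoint on $\mathcal H_2$, so the two steps give
\begin{equation*}
 \|K\|^{2j}=\|(KK^\dagger)^j\|\leq\sqrt\theta+C(j,\beta,N)\,\delta.
\end{equation*}
Choose $j$ with $(1+\eps)^j\geq\sqrt\theta+1$, and then $\delta$ with
$C(j,\beta,N)\delta\leq1$.
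\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound in regime \textup{(iii)}.} By Lemma~\ref{lem:rank} we may take
$M=b\otimes b$. Fix $\eps>0$ and take $\delta$ from Lemma~\ref{lem:contraction}, so
small that also $e^{\delta^2/2}\leq1+\eps$ and $\beta'=\beta-\delta^2>N$.

Suppose first that $|b_i|>\delta$ for some $i$. Replacing $b_i$ by $0$ produces an
element of $\G_{n,\beta'}$ and changes the Hamiltonian by at most $\beta\sqrt n$. By
Holley--Stroock perturbation and Theorem~\ref{thm:finite},
$c(\nu)\leq e^{2\beta\sqrt n}(1+\theta A_{n,\beta'})$. This also applies to $\tau$,
because $\D(f)=\sum_i\inf_g\nu\big((f-g(\xi_{-i}))^2\big)$. Since
$\Gamma_{\beta'}<\Gamma_\beta$, Lemma~\ref{lem:A} shows that this bound is $o(T_n)$.

Now suppose that $\max_i|b_i|\leq\delta$. The identity in \eqref{eq:vardec},
Proposition~\ref{prop:rho} and Lemma~\ref{lem:contraction} give
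$\tau(\nu)\leq1+(1+\eps)A$. For the entropy, write $K(f^2)=(Kf)^2+W$ with
$W(z)=\var_{\pi_z}(f)$. Entropy is convex and homogeneous, hence subadditive. The
identity in \eqref{eq:entdec} therefore gives
\begin{equation}\label{eq:low}
 \ent_\nu(f^2)\leq\frac2\gamma\E(f)+2A(1+\eps)\D(f)+\ent_\rho(W).
\end{equation}
Given $\xi_{-i}$, the law of $\xi_i$ is proportional to
$e^{(b_i\cdot x)^2/2}\mu_k(dx)$ for some $k$. Proposition~\ref{prop:single} and
Holley--Stroock perturbation thus yield $\D(f)\leq(1+\eps)\E(f)/\gamma$.

To bound the last term in \eqref{eq:low}, let $L=\sqrt{\beta n}$, so that
$|\langle b,\xi\rangle|\leq L$. Differentiating
$W=\frac12\iint(f-\tilde f)^2\,d\pi_z\,d\pi_z$ gives $|W'|\leq4LW$. For non-constant
$f$ it follows that $|\log(W(z)/W(0))|\leq4L(L+|\zeta|)$. By Jensen's inequality,
\begin{equation*}
 \ent_\rho(W)\leq\rho(W)\log\frac{\rho(W^2)}{\rho(W)^2}
 \leq Cn\,\rho(W)\leq\frac{Cn}\gamma\E(f),
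\end{equation*}
with $C=C(\beta)$. Hence $\frac\gamma2\varpi(\nu)\leq1+Cn+(1+\eps)^2A$. As $T_n$
grows exponentially and $\eps$ is arbitrary, Lemma~\ref{lem:A} completes the upper
bound.

\emph{Lower bound.} It suffices to treat $\tau(\nu^*)$ and $\gamma\alpha(\nu^*)$.
Let $s=\sqrt{\beta/n}\sum_ie_1\cdot\xi_i$. Put $l=n^{1/4}$ in regime (ii) and $l=1$
otherwise. We test with $f=\Psi(s/l)$, where $\Psi$ is smooth and $\Psi'$ is
supported in $[-R,R]$. On $\{|s|\leq2Rl\}$, the conditional law of $\xi_i$ given
$\xi_{-i}$ has density $1+o(1)$ with respect to $\sigma$, uniformly. Since
$\var_\sigma(x_1)=1/N$ and $\sigma(|\nabla x_1|^2)=\gamma/N$, Taylor expansion in
$\xi_i$ shows that $\D(f)$ and $\E(f)/\gamma$ are both of the form
\begin{equation}\label{eq:test}
 \frac\theta{l^2}\Big(\nu^*\big(\Psi'(s/l)^2\big)+o(1)\,\nu^*(|s|\leq2Rl)\Big).
\end{equation}

For $\nu^*$, the variable $z=s+\zeta$ has density proportional to $e^{-v}$. In
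regime (i), $z$ converges in law to a centered Gaussian of variance $1/(1-\theta)$.
Hence $s$ converges to one of variance $\theta/(1-\theta)$, and this variance is
also its Poincar\'e constant. In regime (ii), $s/l$ converges in law to the measure
$\rho_\infty$ from the proof of Lemma~\ref{lem:A}. In both cases, letting
$n\to\infty$ and then optimizing over $\Psi$ gives the lower bound $(1-o(1))T_n$.

In regime (iii), \eqref{eq:laplace} gives
\begin{equation*}
 \Z_n:=\sigma^{\otimes n}(e^{s^2/2})=\frac1{\sqrt{2\pi}}\int_\R e^{-v}
 \sim\frac{2e^{n\Gamma_\beta}}{\sqrt{U''(y_*)}}.
\end{equation*}
By the central limit theorem under $\sigma^{\otimes n}$, every $G\in C_c(\R)$
satisfies
\begin{equation*}
 \Z_n\,\nu^*(G(s))\to\frac1{\sqrt{2\pi\theta}}\int G(t)\,e^{(1-1/\theta)t^2/2}\,dt.
\end{equation*}
Take $\Psi$ odd with $\Psi(\infty)=1$. Then $\var_{\nu^*}(f)\to1$. The infimum of
$\int\Psi'^2e^{(1-1/\theta)t^2/2}\,dt$ over such $\Psi$ is
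$4\sqrt{(1-1/\theta)/(2\pi)}$, as one sees by truncating
$\Psi'\propto e^{-(1-1/\theta)t^2/2}$. Inserting this into \eqref{eq:test} gives the
lower bound $(1-o(1))\pi\Z_n/(2\sqrt{\theta-1})\sim T_n$.
\end{proof}

\section{Application: The Optimal Constants of the $O(N)$ Model}\label{sec:on}

The $O(N)$ model is the isotropic measure
\begin{equation*}
 \nu(d\xi)\propto\exp\Big(\frac12\sum_{i,j}J_{ij}\,\xi_i\cdot\xi_j
 +\sum_ih_i\cdot\xi_i\Big)\sigma^{\otimes n}(d\xi),
\end{equation*}
where $J$ now denotes a symmetric $n\times n$ matrix.

\begin{corollary}\label{cor:on}
Let $N\geq2$ and $\lambda_{\max}(J)-\lambda_{\min}(J)\leq\beta$. If $\beta<N$, then
\begin{equation*}
 2\alpha(\nu)\leq\varpi(\nu)\leq\frac{2N}{(N-1)(N-\beta)}.
\end{equation*}
No smaller bound on $2\alpha$ or on $\varpi$ holds for all $n$ and all such $J$,
even with $h=0$. If $\beta=N$, the suprema of $\alpha(\nu)$ and $\varpi(\nu)$ over
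$J$ and $h$ are of order $\sqrt n$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:finite} and Lemma~\ref{lem:A}, with
$M=(J-\lambda_{\min}(J)\id)\otimes\id$. For the lower bounds, take $J_{ij}=\beta/n$
and $h=0$, and put $\mathbf s=\sqrt{\beta/n}\sum_i\xi_i$. Then $\mathbf s+\zeta$ has
density proportional to $e^{-v(|z|)}$ on $\R^N$. As in the preceding proof,
$\mathbf s/l$ converges in law. The limit is Gaussian with covariance
$\frac\theta{1-\theta}\id$ if $\beta<N$, and has density proportional to
$e^{-|y|^4/(4N+8)}$ if $\beta=N$.

Given the other spins, $\xi_i$ has law $\mu_k$ with $k\to0$ in probability. Hence
$f=\Psi(\mathbf s_1/l)$, $\Psi\in C_c^\infty$, satisfies
$\E(f)=\gamma\theta l^{-2}\big(\nu(\Psi'(\mathbf s_1/l)^2)+o(1)\big)$. Optimizing
over $\Psi$ gives both lower bounds.
\end{proof}

For $N=2$, the best possible Poincar\'e constant in the setting of \cite{Sieber} is
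thus $2/(2-\beta)$, and the best possible Log-Sobolev constant is $4/(2-\beta)$. For
$N\geq2$ and $\beta\geq N$, the extremal model of Theorem~\ref{thm:main} is
anisotropic. We do not determine the exact asymptotics within the smaller isotropic
class.

\section{The Single-Spin Log-Sobolev Constant}\label{sec:single}

It remains to prove Proposition~\ref{prop:single} for $N\geq2$, where $\gamma=N-1$.
The case $k=0$ is the theorem of Mueller and Weissler \cite{MW}. We may therefore
take $k=\kappa e_1$ with $\kappa>0$. All integrals over $S$ are with respect to
$\sigma$.

\subsection{Symmetry of the Minimizers}

We use the ground state transformation, as in \cite{Sieber,Demin}. Let
$\mu_k(f^2)=1$ and $g=fe^{\kappa x_1/2}/\sqrt{Z(\kappa)}$. Since
$\triangle x_1=-\gamma x_1$ and $|\nabla x_1|^2=1-x_1^2$, integration by parts gives
$\frac2\gamma\mu_k(|\nabla f|^2)-\ent_{\mu_k}(f^2)=\F(g)-\log Z(\kappa)$, where
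\begin{equation*}
 \F(g)=\frac2\gamma\int|\nabla g|^2+\frac{\kappa^2}{2\gamma}\int(1-x_1^2)g^2
 -\int g^2\log g^2.
\end{equation*}
We must show that $\F_*=\log Z(\kappa)$. Lemma~\ref{lem:minimizer} provides positive
minimizers, and these are real analytic by elliptic regularity.

\begin{lemma}\label{lem:symmetry}
There is a positive minimizer which depends only on $t=x_1$, satisfies
$g(t)\geq g(-t)$ for $t\geq0$, and is not even.
\end{lemma}

\begin{proof}
Let $g$ be any positive minimizer. Taking $f=1$ and using Lemma~\ref{lem:m}, we get
$\F_*\leq\log Z(\kappa)<\kappa^2/(2N)$. The inequality for $k=0$ then forces
$\int(1-x_1^2)g^2<\gamma/N$, that is, $\int x_1^2g^2>1/N$. On the other hand, if
$\int p^2g^2=1$, the Euler--Lagrange equation gives
\begin{equation*}
 0\leq\F(pg)-\F_*=\frac2\gamma\int|\nabla p|^2g^2-\int p^2\log(p^2)\,g^2.
\end{equation*}
So $g^2\sigma$ has Poincar\'e constant at most $1/\gamma$, and
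$\var_{g^2\sigma}(x_1)\leq\frac1\gamma\int(1-x_1^2)g^2<1/N$. Consequently
$\int x_1g^2\neq0$, and no positive minimizer is even in $x_1$.

Choose any unit vector $e_2\perp e_1$, and write $g=g_0+g_1+g_2+g_3$. Here $g_0>0$
is even in both $x_1$ and $x_2$, $g_1$ is odd only in $x_1$, $g_2$ is odd only in
$x_2$, and $g_3$ is odd in both. Define the Lipschitz function
\begin{equation*}
 \tilde g=g_0+\sgn(x_1)|g_1|+\sgn(x_2)|g_2|+\sgn(x_1x_2)|g_3|.
\end{equation*}
By orthogonality, $g$ and $\tilde g$ have the same $L^2$ norm and give the same
value to the first two terms of $\F$. To compare the third, let
$\Phi(t)=t^2\log t^2$ and
\begin{equation*}
 \Sigma(a_0,a_1,a_2,a_3)=\sum_{\eps_1,\eps_2=\pm1}
 \Phi(a_0+\eps_1a_1+\eps_2a_2+\eps_1\eps_2a_3).
\end{equation*}
This sum is unchanged if two of $a_1,a_2,a_3$ change sign. If all $a_j\geq0$, then
\begin{equation*}
 \Sigma(a_0,a_1,a_2,a_3)-\Sigma(a_0,a_1,a_2,-a_3)=G(a_0+a_1)-G(a_0-a_1),
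\end{equation*}
where $G=\Phi''*\mathbf 1_{[-a_2,a_2]}*\mathbf 1_{[-a_3,a_3]}$. The function
$\Phi''(t)=4\log|t|+6$ is even and non-decreasing in $|t|$. Convolution with the
indicator of a symmetric interval preserves both properties, so the difference is
non-negative. Summing over the orbits of the two reflections gives
$\int\Phi(\tilde g)\geq\int\Phi(g)$. Hence $\tilde g$ is also a minimizer.

Rotating $\tilde g$ in the $(x_1,x_2)$-plane affects only the potential term, so
minimality implies
\begin{equation*}
 0=\int x_1x_2\,\tilde g^2=2\int|x_1x_2|\big(g_0|g_3|+|g_1g_2|\big).
\end{equation*}
Thus $g_3=0$ and $g_1g_2=0$. Since $g$ is not even in $x_1$, we have
$g_1\not\equiv0$, and analyticity gives $g_2=0$. As $e_2$ was arbitrary, $g$ depends
only on $x_1$. Finally, $\tilde g=g_0+\sgn(x_1)|g_1|$ is a positive minimizer with
all the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}}

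Take $g$ from Lemma~\ref{lem:symmetry} and regard $u=\log g^2+\F_*$ as a function of
$t$. It is analytic on $[-1,1]$, being an even analytic function of the polar angle
at each pole. With $H=u-tu'$, equation \eqref{eq:EL} becomes
\begin{equation}\label{eq:ode}
 (1-t^2)\Big(u''+\tfrac12(u'^2-\kappa^2)\Big)=-\gamma H.
\end{equation}
In particular $H(\pm1)=0$, and $H'=-tu''$. Put $R=(1-t^2)^{\gamma/2}e^uu''$.
Dividing \eqref{eq:ode} by $1-t^2$ and differentiating gives
$R'=-2\gamma t(1-t^2)^{\gamma/2-2}e^uH$. Therefore
\begin{equation*}
 (RH)'=-t\,(1-t^2)^{\gamma/2}e^u\Big(u''^2+\frac{2\gamma H^2}{(1-t^2)^2}\Big).
\end{equation*}

Suppose that $u''\not\equiv0$. Then $RH$ vanishes at $\pm1$, increases strictly on
$(-1,0)$ and decreases strictly on $(0,1)$. So $RH>0$ on $(-1,1)$, and $u''$ has no
zero there. Let $u_0$ and $u_1$ be the even and odd parts of $u$. It follows that
$u_0'(t)=\frac12\int_{-t}^tu''$ has a strict constant sign on $(0,1)$.

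The odd part of \eqref{eq:EL} is $L_0u_1+\gamma u_1=0$, where
$L_0=\triangle+\nabla u_0\cdot\nabla$ is symmetric in $L^2(e^{u_0}\sigma)$. Testing
against $x_1$ gives
\begin{equation*}
 0=\int u_1\,(L_0x_1+\gamma x_1)\,e^{u_0}=\int(1-x_1^2)\,u_1u_0'\,e^{u_0}.
\end{equation*}
By Lemma~\ref{lem:symmetry}, $u_1\geq0$ on $(0,1)$ and $u_1\not\equiv0$. The
integrand is even, has one sign and does not vanish identically, which is a
contradiction.

Hence $u$ is affine, and \eqref{eq:ode} forces $u=\pm\kappa t$. The normalization
$\int g^2=1$ now reads $\F_*=\log Z(\kappa)$. \qed

\end{document}
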